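\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\rv{\mathrm{RV}}
\def\gr{\mathrm{Ground}}
\def\rr{\mathrm{R}}
\def\spp{\mathit{SPP}}
\def\inn{\mathit{in}}
\def\act{\mathit{act}}
\def\INT{\mathbf{INT}^=}
\def\SQHT{\mathbf{SQHT}^=}
\def\DE{\mathrm{DE}}
\def\DN{\mathrm{DN}}
\def\WD{\mathrm{WD}}
\def\bc{\mathbf{c}}
\def\fa{\forall^{\mathrm a}}
\def\ex{\exists^{\mathrm a}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Grounding without Decidable Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Under the assumption that predicates hold only for named objects, a safe
sentence is intuitionistically equivalent to its grounding, provided that
equality is decidable. We determine which sentences without function symbols
have this property when the decidability of equality is not postulated. Up to
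equivalence under the same assumption, they are the range-restricted
sentences, in which every variable is restricted by positive atoms, as in a
traditional safe rule. The range-restricted form can be computed. We use this
theorem to find a safe sentence whose grounding cannot be justified in
intuitionistic logic with equality even after a strongly equivalent rewriting.
\end{abstract}

\section{Introduction}

The definition of a safe sentence given by Lee, Lifschitz and Palla~\cite{llp}
is more liberal than the traditional requirement that each variable of a rule
occur in a positive literal of its body. For instance, it accepts
\begin{equation}\label{e:or}
\forall x(\neg p(x)\lor q).
\end{equation}
They show that a safe sentence is equivalent to its grounding if we assume the
``small predicate property,'' according to which predicates hold only for
objects from a given finite list. The equivalence can be derived in
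intuitionistic logic with equality, $\INT$, extended by the decidable equality
axiom
\begin{equation}
x=y\lor x\neq y. \tag{DE}
\end{equation}
They also observe that the theorem fails without DE. Their counterexample is
\begin{equation}\label{e:llp}
\forall x(((x=a\lor x=b)\rar p(x))\lor((x=a\lor x=b)\rar q(x))).
\end{equation}

What does this axiom contribute to the theory of safety? Example~(\ref{e:llp})
leaves open the possibility that it contributes only a greater freedom of
notation, because~(\ref{e:llp}) is strongly equivalent to
\begin{equation}\label{e:llp2}
\forall x((x=a\lor x=b)\rar p(x)\lor q(x)),
\end{equation}
and grounding~(\ref{e:llp2}) does not require DE. Nor is DE required
for~(\ref{e:or}), although its variable is not restricted in the traditional
way.

In this paper we describe all sentences without function symbols that can be
grounded without DE. Up to intuitionistic equivalence under the small predicate
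property, they are the \emph{range-restricted} sentences, in which the
traditional requirement is imposed on each quantifier separately
(Proposition~\ref{p:main}). Thus traditional safety, a syntactic condition
motivated by the design of grounders, has a logical characterization. The
corresponding theorem about databases is proved by restricting all quantifiers
to the active domain. Here that transformation gives a wrong result already
for~(\ref{e:or}), and we construct a different one.

It follows that the contribution of DE is not a matter of notation. The sentence
\begin{equation}\label{e:ess}
\forall x(((p(x)\lor\neg p(x))\rar q)\rar q)
\end{equation}
is safe, but no sentence strongly equivalent to it can be grounded in $\INT$
(Proposition~\ref{p:ess}). Whether a given safe sentence is of this kind is
undecidable (Corollary~\ref{c:und}). We can also say which part of DE matters.
The axiom is equivalent to the conjunction of
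\begin{gather}
\neg\neg(x=y)\rar x=y, \tag{DN}\\
x\neq y\lor\neg\neg(x=y). \tag{WD}
\end{gather}
Our characterization and our counterexample remain valid if DN is added to
$\INT$. If WD is added instead, then every safe sentence can be grounded after
a strongly equivalent rewriting (Proposition~\ref{p:wd}).

\section{Review: Safety and Grounding}

Formulas may contain object constants and equality, but no function constants
of positive arity. The primitive connectives are $\bot,\land,\lor,\rar$. Two
sentences are \emph{strongly equivalent} if their equivalence is provable in
the logic $\SQHT$ of~\cite{lpv}, which contains $\INT+\DE$. Such sentences can
replace each other in any context without affecting stable models.

The set $\rv(F)$ of \emph{restricted variables} of an atomic formula~$F$
consists of all its variables, except that it is empty if $F$ is an equality
between variables. Further,
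$$
\begin{array}{c}
\rv(F\land G)=\rv(F)\cup\rv(G),\qquad \rv(F\lor G)=\rv(F)\cap\rv(G),\\[2pt]
\rv(\bot)=\rv(F\rar G)=\emptyset.
\end{array}
$$
A variable~$x$ is \emph{positively (negatively) weakly restricted} in a
quantifier-free formula if that formula turns into~$\top$ (respectively,
$\bot$) when the atomic parts in which~$x$ is restricted are replaced
by~$\bot$ and the usual simplifications involving $\top$ and $\bot$ are
performed. A prenex sentence is \emph{safe}~\cite{llp} if every occurrence of a
variable~$x$ in its matrix satisfies the following conditions.
\begin{itemize}
\item If it is outside all antecedents, then it lies in a subformula $G\rar H$
with $x\in\rv(G)$.
\item If $x$ is universally quantified, then it lies in a positive subformula
where~$x$ is positively weakly restricted, or in a negative subformula
where~$x$ is negatively weakly restricted. If $x$ is existentially quantified,
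then the same holds with positive and negative subformulas interchanged.
\end{itemize}

We write $c(F)$ for the set of object constants of~$F$, and we call a set $\bc$
of object constants \emph{admissible} for~$F$ if it is finite, nonempty and
contains~$c(F)$. The formula $\gr_\bc[F]$ is obtained from~$F$ by recursively
replacing each $\forall xG(x)$ with $\bigwedge_{c\in\bc}G(c)$ and each
$\exists xG(x)$ with $\bigvee_{c\in\bc}G(c)$. We apply this operation to
formulas that are not prenex as well.

Fix a finite set $\mathbf p$ of predicate constants that includes all those
occurring in the sentences under discussion. Let $\inn_\bc(x)$ be
$\bigvee_{c\in\bc}x=c$. The \emph{small predicate property} $\spp_\bc$ is the
conjunction of the sentences
$$\forall x_1\cdots x_k(p(x_1,\dots,x_k)\rar
\inn_\bc(x_1)\land\dots\land\inn_\bc(x_k))\qquad(p\in\mathbf p).$$
We will say that a sentence~$F$ is \emph{groundable} in a logic~$L$ if
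$\gr_\bc[F]\lrar F$ is derivable from $\spp_\bc$ in~$L$ for every
admissible~$\bc$. For the logics considered here, this does not depend on the
choice of~$\mathbf p$, because superfluous predicates can be replaced in a
derivation by~$\bot$. In this terminology, Proposition~2 of~\cite{llp} says
that \emph{every safe sentence is groundable in $\INT+\DE$}.

\section{Range-Restricted Sentences}\label{s:rr}

Extend the definition of $\rv$ by the clauses
$$\rv(\exists xG)=\rv(G)\setminus\{x\},\qquad \rv(\forall xG)=\emptyset.$$
A formula is \emph{range-restricted}\footnote{This is a variant of the allowed
formulas of~\cite{ts}. Restricted variables of formulas with quantifiers are
also defined in~\cite{lm}.} if
\begin{itemize}
\item in each of its subformulas $\exists xG$, we have $x\in\rv(G)$, and
\item each of its subformulas that begins with $\forall x$ has the form
$\forall x\forall y_1\cdots\forall y_k(G\rar H)$, where $k\geq0$ and
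$x\in\rv(G)\setminus\{y_1,\dots,y_k\}$.
\end{itemize}
For instance, the universal closure of a traditional safe rule is
range-restricted, and so is~(\ref{e:llp2}). Sentences (\ref{e:or}),
(\ref{e:llp}) and~(\ref{e:ess}) are not.

\begin{prop}\label{p:easy}
Every range-restricted sentence is groundable in $\INT$.
\end{prop}

\begin{proof}
We reason in $\INT$ from $\spp_\bc$. If $x\in\rv(G)$ and $c(G)\subseteq\bc$,
then $G\rar\inn_\bc(x)$ is derivable, by induction on~$G$. Hence a
range-restricted formula $\exists xG(x)$ is equivalent to
$\exists x(\inn_\bc(x)\land G(x))$, and so to $\bigvee_{c\in\bc}G(c)$.
Likewise, a range-restricted formula $\forall xG(x)$ is equivalent to
$\forall x(\inn_\bc(x)\rar G(x))$, and so to $\bigwedge_{c\in\bc}G(c)$. The
assertion follows by induction on subformulas, with free variables allowed,
since grounding commutes with substituting a constant for a free variable.
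\qed
\end{proof}

Our main theorem is a converse. Call two sentences \emph{SPP-equivalent} in~$L$
if their equivalence is derivable from $\spp_\bc$ in~$L$ for every $\bc$ that
is admissible for both.

\begin{prop}\label{p:main}
For every sentence~$F$ one can compute a range-restricted sentence $\rr[F]$,
with no object constants other than those of~$F$, such that the following
conditions are equivalent whenever $L$ is $\INT$ or $\INT+\DN$:
\begin{enumerate}
\item[(a)] $F$ is groundable in~$L$;
\item[(b)] $F$ is SPP-equivalent in~$L$ to $\rr[F]$;
\item[(c)] $F$ is SPP-equivalent in~$L$ to some range-restricted sentence.
\end{enumerate}
\end{prop}

Until the end of Section~\ref{s:elim}, $F$ is a fixed sentence and $L$ is one
of these two logics. Let $\act(x)$ (``$x$ is active'') be the disjunction of
the formulas $x=c$ for $c\in c(F)$ and the formulas
$$\exists y_1\cdots y_{i-1}y_{i+1}\cdots y_k\,
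p(y_1,\dots,y_{i-1},x,y_{i+1},\dots,y_k)$$
for all $p\in\mathbf p$ and all argument positions~$i$. We use the abbreviations
$$\fa xG\quad\text{for}\quad\forall x(\act(x)\rar G),\qquad
\ex xG\quad\text{for}\quad\exists x(\act(x)\land G).$$
(If the disjunction is empty, they stand for $\top$ and $\bot$.) A formula is
\emph{bounded} if it is built from atomic formulas using connectives and the
quantifiers $\fa$, $\ex$. Bounded formulas are range-restricted, and $\rr[F]$
will be bounded.

We cannot define $\rr[F]$ by simply bounding the quantifiers of~$F$. For
example,~(\ref{e:or}) is groundable in $\INT$, because its grounding is
equivalent, by distributivity, to $(\bigwedge_{c\in\bc}\neg p(c))\lor q$.
Bounding its quantifier gives a formula equivalent to $\forall x(p(x)\rar q)$.
Under $\spp_{\{a\}}$ the two sentences become $\neg p(a)\lor q$ and
$p(a)\rar q$, which are not equivalent even in $\SQHT$. A correct
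range-restricted form of~(\ref{e:or}) is $\neg\exists x\,p(x)\lor q$.

We will construct $\rr[F]$ in two steps. The first bounds the quantifiers at
the price of introducing a modal operator, and the second eliminates that
operator.

\section{Finite Kripke Models}

By a \emph{model} we mean a finite Kripke model with a constant universe. It
has a finite partially ordered set of worlds, a finite nonempty universe, and a
value in the universe for each object constant. At each world, predicate
constants are interpreted by relations and equality is interpreted by a
congruence. These relations and congruences grow as we go up, so that distinct
elements may become equal. Truth at a world is defined as usual in
intuitionistic logic, and it is \emph{persistent}: what is true at~$u$ is true
at every $v\geq u$. Since the universe is constant, $\forall xG$ is true at~$u$
iff $G$ is true at~$u$ for all values of~$x$. An \emph{$L$-model} is a model in
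which the axioms of~$L$ are true at all worlds. Every model is an $\INT$-model.

Let $K'$ and $K$ be models with the same universe and the same values of
constants. A \emph{projection} of $K'$ to $K$ is a monotone map $\pi$ between
their worlds such that the same atomic formulas hold at $u$ and at $\pi(u)$,
and every world above~$\pi(u)$ is the image of a world above~$u$. By the usual
induction, the same formulas hold at $u$ and at~$\pi(u)$.

\begin{lem}\label{l:fin}
Let $G$ and $H$ be sentences.
\begin{enumerate}
\item[(a)] If they are SPP-equivalent in~$L$, then they are true at the same
worlds of every $L$-model.
\item[(b)] If they are true at the same worlds of every $L$-model, then
$\gr_\bc[G]\lrar\gr_\bc[H]$ is provable in~$L$ for every $\bc$ admissible for
both.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Introduce new constants naming all elements of the model and include them
in~$\bc$. Then $\spp_\bc$ is true at all worlds.

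(b) Treat the variable-free atomic formulas over $\mathbf p$ and $\bc$,
including equalities, as propositional atoms. Let $E$ be the conjunction of the
instances over~$\bc$ of reflexivity, symmetry and transitivity of equality, of
substitutivity for the members of~$\mathbf p$, and of DN if $L$ includes it. If
the equivalence is not provable in~$L$, then it does not follow from~$E$ in
intuitionistic propositional logic. That logic is complete for finite Kripke
models~\cite{cz}, so that the equivalence fails at some world of a finite
propositional Kripke model in which $E$ is true everywhere. This is an
$L$-model with the universe~$\bc$. In it, $G$ and $H$ are true at the same
worlds as their groundings, which contradicts the assumption.
\qed
\end{proof}

By $A_u$ we denote the set of elements satisfying $\act(x)$ at~$u$; it grows
with~$u$. A nonempty subset~$C$ of the universe \emph{covers} a model~$K$ if it
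contains the values of the constants from $c(F)$ and, for every world~$u$, each
member of~$A_u$ is equal at~$u$ to a member of~$C$. The model $K|C$ has the
same worlds as~$K$, with all relations restricted to~$C$.

\begin{lem}\label{l:cover}
If $F$ is groundable in~$L$ and $C$ covers an $L$-model~$K$, then $F$ is true
at the same worlds in $K$ and in $K|C$.
\end{lem}

\begin{proof}
Extend $c(F)$ by new constants to a set~$\bc$ whose set of values is~$C$. Then
$\spp_\bc$ is true throughout~$K$, so that $F$ agrees in~$K$ with $\gr_\bc[F]$.
This variable-free formula is true at the same worlds in $K$ and in $K|C$. In
$K|C$ it agrees with~$F$, because every element is named.
\qed
\end{proof}

\section{Bounding the Quantifiers}

\emph{Modal formulas} are built from atomic formulas using connectives, the
quantifiers $\fa$, $\ex$, and the ``later'' operator~$\Delta$ of the logic
KM~\cite{mur}:
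$$\Delta G\text{ is true at }u\quad\text{iff}\quad
G\text{ is true at every }v>u.$$
The truth of modal formulas is persistent. Projections, however, need not
preserve it.

Lemma~\ref{l:cover} allows us to exchange one cover for another. We will use a
cover in which the elements that are not yet active are interchangeable: any
few of them can become equal to any active elements at any later world. There
is then no need to quantify over these elements. It is enough to keep track of
the variables that refer to them.

For this purpose we introduce additional variables, called \emph{spare}, which
are never bound. For any formula~$G$, possibly with spare variables, we define
a modal formula $G^\circ$ without spare variables, by recursion on the number
of connectives and quantifiers.
\begin{itemize}
\item If $G$ is $\bot$, or is atomic and has no spare variables, then
$G^\circ=G$. If $G$ is $z=z$ for a spare variable~$z$, then $G^\circ=\top$.
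For all other atomic formulas, $G^\circ=\bot$.
\item $(G\land H)^\circ=G^\circ\land H^\circ$ and
$(G\lor H)^\circ=G^\circ\lor H^\circ$.
\item If $Z'$ consists of the spare variables of $G(x)$ and one new spare
variable, then
\begin{align*}
(\forall xG(x))^\circ&=(\fa x\,G(x)^\circ)\land\bigwedge_{z\in Z'}G(z)^\circ,\\
(\exists xG(x))^\circ&=(\ex x\,G(x)^\circ)\lor\bigvee_{z\in Z'}G(z)^\circ.
\end{align*}
\item If $Z$ is the set of spare variables of $G\rar H$, then
\begin{equation}\label{e:imp}
(G\rar H)^\circ=(G^\circ\rar H^\circ)\land
\Delta\bigwedge_{Y\subseteq Z}\fa\mathbf y\,((G_Y)^\circ\rar(H_Y)^\circ).
\end{equation}
Here $G_Y\rar H_Y$ is obtained from $G\rar H$ by replacing the members of~$Y$
with distinct new ordinary variables~$\mathbf y$.
\end{itemize}

\begin{lem}\label{l:modal}
If $F$ is groundable in~$L$, then $F$ and $F^\circ$ are true at the same worlds
of every $L$-model.
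\end{lem}

\begin{proof}
Let $K$ be an $L$-model with $w$ worlds and a universe~$D$ of cardinality~$n$.
Let $m\geq1$ be an upper bound on the quantifier depth of~$F$, and let $h(u)$
be the number of worlds $\leq u$. Take a set~$S$, disjoint from~$D$, of
cardinality $w(n+m)+m$. In this proof $A_u$ always refers to~$K$.

\smallskip\noindent\emph{Step 1: a larger model.}
The model $K^+$ has the universe $D\cup S$ and the same values of constants
as~$K$. Its worlds are the pairs $(u,s)$ such that $u$ is a world of~$K$ and
$s$ is a function from a subset of~$S$ of cardinality at most $h(u)(n+m)$
\emph{onto}~$A_u$. Such a function exists for every~$u$. The order is given by
$$(u,s)<(v,t)\quad\text{iff}\quad u<v\text{ and }s\subseteq t.$$
The members of~$S$ outside the domain of~$s$ are called \emph{idle} at $(u,s)$;
there are at least~$m$ of them. For an element~$d$ that is not idle, let $d^s$
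be $d$ if $d\in D$, and $s(d)$ otherwise. An atomic formula without idle
arguments is true at $(u,s)$ iff it is true at~$u$ in~$K$ after each
argument~$d$ is replaced by~$d^s$. An atomic formula with an idle argument is
true iff it is the equality of that element to itself. It is clear that
equality is a congruence at each world and that the truth of atomic formulas is
persistent.

The worlds of $K^+$ have the following extension property.
\begin{quote}
$(*)$ Let $I$ be a set of at most $m$ elements that are idle at $(u,s)$, let
$v>u$, and let $f$ be a partial function from $I$ to~$A_v$. There is a world
$(v,t)>(u,s)$ such that the restriction of $t$ to~$I$ is~$f$.
\end{quote}
Indeed, $|\mathrm{dom}\,s|+m+n\leq h(v)(n+m)\leq|S|$. So we can extend
$s\cup f$ to a function onto~$A_v$ using at most~$n$ members of~$S$ that lie
outside $I\cup\mathrm{dom}\,s$.

Let us check that $K^+$ satisfies DN if $K$ does. We need to show that an
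equality $d=e$ that is false at $(u,s)$ is false at some maximal world
$\geq(u,s)$. This is trivial if $u$ is maximal. Otherwise, if one of $d,e$ is
idle, then by $(*)$ it remains idle at some maximal world above. If neither is
idle, then DN gives a maximal world $v>u$ of~$K$ where $d^s=e^s$ is false, and
we take any $(v,t)>(u,s)$. Thus $K^+$ is an $L$-model.

\smallskip\noindent\emph{Step 2: two covers.}
The elements active at $(u,s)$ are the non-idle elements~$d$ with $d^s\in A_u$.
Each of them is equal at $(u,s)$ to $d^s$, and also to a member of~$S$, because
$s$ is onto~$A_u$. Hence $K^+$ is covered both by~$D$ and by the set~$C$
consisting of~$S$ and the values of the constants from $c(F)$. By $(*)$, the
map $(u,s)\mapsto u$ is a projection of $K^+|D$ to~$K$. Two applications of
Lemma~\ref{l:cover} show that
\begin{equation}\label{e:two}
F\text{ is true at $u$ in }K\quad\text{iff}\quad
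F\text{ is true at $(u,s)$ in }K^+|C.
\end{equation}

\smallskip\noindent\emph{Step 3: truth in $K^+|C$.}
Let $G$ be a formula with $c(G)\subseteq c(F)$ in which the number of spare
variables plus the quantifier depth is at most~$m$. Assign members of~$C$ to
its free variables so that the spare variables get distinct elements that are
idle at $(u,s)$, and the ordinary variables get non-idle elements. We claim
that \emph{$G$ is true at $(u,s)$ in $K^+|C$ iff $G^\circ$ is true at~$u$
in~$K$}, where the value~$d$ of each ordinary variable is replaced by~$d^s$.
Together with~(\ref{e:two}), this will prove the lemma.

The proof follows the recursion in the definition of~$G^\circ$. The cases of
atomic formulas, $\bot$, $\land$ and $\lor$ are immediate.

For $\exists xG(x)$, note that there are three kinds of values for~$x$. The
non-idle members of~$C$ are mapped by $d\mapsto d^s$ onto~$A_u$; they
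correspond to $\ex x\,G(x)^\circ$. The value of a spare variable~$z$ of $G(x)$
corresponds to $G(z)^\circ$. All other idle elements correspond to
$G(z)^\circ$ for the new variable $z\in Z'$. There is at least one element of
the third kind, because $G(x)$ has fewer than~$m$ spare variables.

In the same way we see that $\forall xG(x)$ is true at $(u,s)$ iff the formulas
$G(z)^\circ$ for $z\in Z'$, and $G(x)^\circ$ for all values of~$x$ in~$A_u$,
are true at~$u$. It remains to check that in this case $G(x)^\circ$ is also
true at each $v>u$ for all values of~$x$ in~$A_v$. By $(*)$ with the empty
function~$f$, there is a world $(v,t)>(u,s)$ at which the values of the spare
variables are still idle. By persistence, $\forall xG(x)$ is true there, and we
apply the induction hypothesis to $G(x)$ at $(v,t)$.

Finally, $G\rar H$ is true at $(u,s)$ iff the truth of~$G$ implies the truth
of~$H$
\begin{enumerate}
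\item[(i)] at $(u,s)$, and
\item[(ii)] at every $(v,t)>(u,s)$.
\end{enumerate}
A world $(v,t)>(u,s)$ determines the set $Y\subseteq Z$ of the variables whose
values are no longer idle, and the images of these values in~$A_v$. By $(*)$,
every choice of $v>u$, of~$Y$, and of images in~$A_v$ arises in this way. So by
the induction hypothesis for $G_Y$ and $H_Y$, condition~(ii) says that for all
$v>u$, all~$Y$, and all values of~$\mathbf y$ in~$A_v$, if $(G_Y)^\circ$ is
true at~$v$ then so is $(H_Y)^\circ$. Since the sets $A_v$ grow with~$v$, this
means that the second conjunctive term of~(\ref{e:imp}) is true at~$u$.
Condition~(i) says that if $G^\circ$ is true at~$u$ then so is~$H^\circ$. In
the presence of~(ii), which includes the case $Y=\emptyset$, this means that
the first conjunctive term is true at~$u$.
\qed
\end{proof}

\section{Eliminating the Modal Operator}\label{s:elim}

For a model~$K$ and an integer $\ell\geq0$, let $K^\ell$ be the result of
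replacing each world~$u$ of~$K$ by a chain of copies
$$(u,\ell)<(u,\ell-1)<\dots<(u,0).$$
For $u\neq v$ we set $(u,i)<(v,j)$ iff $u<v$. The map $(u,i)\mapsto u$ is a
projection. In particular, $A_{(u,i)}=A_u$, and $K^\ell$ is an $L$-model
whenever $K$ is. Only formulas containing~$\Delta$ can distinguish between
copies of the same world. We will show that, if the chains are long enough,
what such a formula says about the lowest copy can be expressed in~$K$
without~$\Delta$.

The \emph{modal depth} of a formula is the depth of nesting of~$\Delta$ in it.
Statements about formulas with free variables refer to an arbitrary assignment.

\begin{lem}\label{l:chain}
If the modal depth of a modal formula is at most~$k$, where $k\leq\ell$, then
it has the same truth value at the worlds $(u,k),\dots,(u,\ell)$ of~$K^\ell$.
\end{lem}

\begin{proof}
By induction on the formula. The cases of atomic formulas, $\bot$, $\land$,
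$\lor$ and~$\ex$ are immediate. For $G\rar H$ and $\fa xG$ it is sufficient, by
persistence, to derive truth at $(u,\ell)$ from truth at $(u,k)$. The only
additional worlds to be inspected are $(u,j)$ for $j>k$, and there $G$ and $H$
have the same truth values as at $(u,k)$. For the remaining case, note that if
$i\geq1$ then $\Delta G$ is true at $(u,i)$ iff $G$ is true at $(u,i-1)$.
\qed
\end{proof}

Call a formula~$W$ \emph{critical} at a world~$u$ if it is false at~$u$ and
true at all $v>u$. Such a formula allows us to refer separately to~$u$ and to
the worlds above it. If $W$ is critical at~$u$, and $x$ is not free in~$W$,
then
\begin{enumerate}
\item[(C1)] $W\rar X$ is true at~$u$ iff $X$ is true at all $v>u$;
\item[(C2)] $X\rar X'\lor W$ is true at~$u$ iff $X$ is false at~$u$ or $X'$ is
true at~$u$;
\item[(C3)] $\fa x(X\lor W)$ is true at~$u$ iff $X$ is true at~$u$ for all
values of~$x$ in~$A_u$.
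\end{enumerate}
Furthermore, for any formula~$W$ and any world~$u$,
\begin{enumerate}
\item[(C4)] $(X\rar W)\rar W$ is true at~$u$ iff $X$ is true at every
$v\geq u$ at which $W$ is critical.
\end{enumerate}
Indeed, if $W$ is critical and $X$ is false at~$v$, then $X\rar W$ is true
at~$v$ and $W$ is not. Conversely, suppose that $X\rar W$ is true and $W$ is
false at some $v\geq u$. Take a world that is maximal among the worlds
$\geq v$ where $W$ is false. At that world $W$ is critical and $X$ is false.

Fix~$\ell$. For every modal formula~$G$ we define a bounded formula $G^\flat$,
and simultaneously bounded formulas $G^{i,W}$ for all $i=0,\dots,\ell$ and all
bounded formulas~$W$. In forming $G^{i,W}$, we rename the bound variables
of~$G$ so that they are not free in~$W$. Both operations leave atomic formulas
and $\bot$ unchanged and commute with $\land$, $\lor$ and~$\ex$. The other
clauses are
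\begin{align*}
(\fa xG)^\flat&=\fa x\,G^\flat,\\
(\Delta G)^\flat&=G^\flat,\\
(G\rar H)^\flat&=(V\rar H^\flat)\land((X\rar V)\rar V),\\
&\qquad\text{where }V=G^\flat\text{ and }
X=\textstyle\bigwedge_{j\leq\ell}(G^{j,V}\rar H^{j,V}\lor V),\\[4pt]
(\fa xG)^{i,W}&=(W\rar(\fa xG)^\flat)\land\fa x(G^{i,W}\lor W),\\
(\Delta G)^{0,W}&=W\rar G^\flat,\\
(\Delta G)^{i,W}&=G^{i-1,W}\qquad(i\geq1),\\
(G\rar H)^{i,W}&=(W\rar(G\rar H)^\flat)\land
\textstyle\bigwedge_{j\leq i}(G^{j,W}\rar H^{j,W}\lor W).
\end{align*}

\begin{lem}\label{l:elim}
For any modal formula~$G$ of modal depth at most~$\ell$, any model~$K$, and any
world~$u$ of~$K$,
\begin{enumerate}
\item[(a)] $G^\flat$ is true at~$u$ in~$K$ iff $G$ is true at $(u,\ell)$
in~$K^\ell$;
\item[(b)] if $W$ is critical at~$u$ in~$K$, then $G^{i,W}$ is true at~$u$
in~$K$ iff $G$ is true at $(u,i)$ in~$K^\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
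By simultaneous induction, proving (a) before (b) for each formula. Only
$\fa$, $\Delta$ and $\rar$ require attention.

(a) By persistence, $\fa xG$ is true at $(u,\ell)$ iff $G$ is true at
$(v,\ell)$ for all $v\geq u$ and all values of~$x$ in~$A_v$. The formula
$\Delta G$ is true at $(u,\ell)$ iff $G$ is true at $(u,\ell-1)$, and by
Lemma~\ref{l:chain} this holds iff $G$ is true at $(u,\ell)$. In both cases it
remains to apply the induction hypothesis.

Consider $G\rar H$. Call a world~$v$ of~$K$ \emph{bad} if $G$ is true and $H$
is false at some copy $(v,j)$. Then $G\rar H$ is true at $(u,\ell)$ iff no
$v\geq u$ is bad. By (C2) and the induction hypothesis~(b), if $V$ is critical
at~$v$ then $X$ is true at~$v$ iff $v$ is not bad.

If no $v\geq u$ is bad, then the first conjunctive term of $(G\rar H)^\flat$ is
true at~$u$ by the induction hypothesis~(a), and the second by~(C4). Now let
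$v\geq u$ be bad, with $G$ true and $H$ false at $(v,j)$. Then $H$ is false at
$(v,\ell)$, so that $H^\flat$ is false at~$v$. If $V$ is true at~$v$, the first
term is false at~$u$. Suppose that $V$ is false at~$v$. Since $G$ is true at
$(v,j)$, it is true at $(v',\ell)$ for all $v'>v$; hence $V$ is true at all
$v'>v$. Thus $V$ is critical at~$v$, and $X$ is false at~$v$. By~(C4), the
second term is false at~$u$.

(b) An implication $G\rar H$ is true at $(u,i)$ iff it is true at $(v,\ell)$
for all $v>u$ and, for each $j\leq i$, the truth of~$G$ at $(u,j)$ implies the
truth of~$H$ there. The first condition is expressed by
$W\rar(G\rar H)^\flat$, in view of (a) and~(C1). The second is expressed by the
remaining terms, in view of the induction hypothesis and~(C2). The case of
$\fa xG$ is similar, with (C3) in place of (C2); by persistence, it is
sufficient here to inspect $j=i$. The formula $\Delta G$ is true at $(u,0)$ iff
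$G$ is true at $(v,\ell)$ for all $v>u$, which is expressed by
$W\rar G^\flat$. For $i\geq1$, it is true at $(u,i)$ iff $G$ is true at
$(u,i-1)$.
\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{p:main}.}
Let $\ell$ be the modal depth of $F^\circ$, and define $\rr[F]$ as
$(F^\circ)^\flat$. This is a bounded sentence, and its object constants belong
to $c(F)$.

Assume (a). For any world~$u$ of any $L$-model~$K$,
\begin{align*}
F\text{ is true at $u$ in }K
&\iff F\text{ is true at $(u,\ell)$ in }K^\ell&&\text{(projection)}\\
&\iff F^\circ\text{ is true at $(u,\ell)$ in }K^\ell
  &&\text{(Lemma~\ref{l:modal})}\\
&\iff \rr[F]\text{ is true at $u$ in }K&&\text{(Lemma~\ref{l:elim}).}
\end{align*}
By Lemma~\ref{l:fin}(b), the groundings of $F$ and $\rr[F]$ over any
admissible~$\bc$ are equivalent in~$L$. Under $\spp_\bc$, the first grounding
is equivalent to~$F$ by~(a), and the second to $\rr[F]$ by
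Proposition~\ref{p:easy}. This proves~(b).

Clearly (b) implies (c). Assume that $F$ is SPP-equivalent in~$L$ to a
range-restricted sentence~$G$. Let $\bc$ be admissible for~$F$, and let
$\bc'=\bc\cup c(G)$. By the assumption, Proposition~\ref{p:easy} and
Lemma~\ref{l:fin}, the sentences
$$F,\qquad G,\qquad\gr_{\bc'}[G],\qquad\gr_{\bc'}[F]$$
are equivalent in~$L$ under $\spp_{\bc'}$. In the derivation of
$\gr_{\bc'}[F]\lrar F$, replace all constants from $\bc'\setminus\bc$ by a
member of~$\bc$. Up to repeated conjunctive and disjunctive terms, we obtain a
derivation of $\gr_\bc[F]\lrar F$ from $\spp_\bc$.
\qed

\section{Rewriting a Safe Sentence}

We return to the question whether the need for DE can always be removed, as in
example~(\ref{e:llp}), by rewriting. An \emph{HT-model} is a model with two
worlds $h<t$ in which equality is the identity at both worlds. The logic
$\SQHT$ is sound for these models~\cite{lpv}.

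\begin{prop}\label{p:ess}
Sentence~(\ref{e:ess}) is safe, but it is not SPP-equivalent in $\SQHT$ to any
sentence that is groundable in $\INT+\DN$. In particular, it is not strongly
equivalent to any sentence that is groundable in $\INT$.
\end{prop}

\begin{proof}
Both occurrences of~$x$ in the matrix lie in $p(x)\lor\neg p(x)$. This
subformula is positive and lies in an antecedent, and $x$ is positively weakly
restricted in it. Thus~(\ref{e:ess}) is safe.

Suppose that it is SPP-equivalent in $\SQHT$ to a sentence~$G$ that is
groundable in $\INT+\DN$. Naming all elements, as in the proof of
Lemma~\ref{l:fin}(a), we see that~(\ref{e:ess}) agrees with~$G$ in all
HT-models. By Proposition~\ref{p:main}, it agrees in them with the bounded
sentence $\rr[G]$. Let $k$ be the depth of nesting of bounded quantifiers in
$\rr[G]$.

For $N=k+1$ and $N=k+2$, consider the following HT-model~$K_N$. Its universe is
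$\{1,\dots,N\}$, and all object constants denote~$1$. The predicate~$p$ holds
for $1,\dots,k+1$ at~$h$ and for all elements at~$t$; $q$ is true at~$t$ only;
all other predicates are false. In both models $A_h=\{1,\dots,k+1\}$, and $A_t$
is the whole universe.

Consider the bounded formulas in which the number of free variables plus the
depth of bounded quantifiers is at most~$k$, and assignments with values
in~$A_h$. Each such formula has the same truth value at~$t$ in both models,
because at~$t$ they are essentially pure sets with one distinguished element
and at least~$k$ other elements. By induction, it has the same truth value
at~$h$ as well. Indeed, the models agree on atomic formulas at~$h$, and the
truth value of a compound bounded formula at~$h$ is determined by its truth
value at~$t$ and by the truth values of its immediate subformulas at~$h$ under
assignments in~$A_h$.

Consequently $\rr[G]$ does not distinguish between the two models.
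But~(\ref{e:ess}) is true at~$h$ in $K_{k+1}$, and it is false at~$h$ in
$K_{k+2}$, where $(p(x)\lor\neg p(x))\rar q$ is true at~$h$ for $x=k+2$.
\qed
\end{proof}

\begin{cor}\label{c:und}
It is undecidable whether a given safe sentence is strongly equivalent to a
sentence that is groundable in $\INT$.
\end{cor}

\begin{proof}
By Trakhtenbrot's theorem~\cite{tra}, it is undecidable whether a prenex
sentence~$H$ without object constants has a finite classical model. We can
assume that $p$, $q$ and the unary predicate~$d$ do not occur in~$H$. Let $H'$
be the conjunction of $\exists x\,d(x)$ and the relativization of~$H$ to~$d$,
and let $G$ be the conjunction of $\neg\neg H'$ and~(\ref{e:ess}). Conversion
to prenex form preserves strong equivalence (see~\cite[Section~3]{llp}). The
prenex form of~$G$ is safe, because the variables of~$H'$ occur in an
antecedent, and each of them is confined to a positive subformula
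$d(x)\rar\cdots$ if it is universal, and $d(x)\land\cdots$ or $d(x)$ if it is
existential.

If $H$ has no finite classical model, then $H'$ is false at the maximal worlds
of every model, and hence at all worlds. Since $H'$ is range-restricted, it is
SPP-equivalent to~$\bot$ in $\INT$, by Lemma~\ref{l:fin}(b) and
Proposition~\ref{p:easy}. The same is then true of~$G$, and $G$ is groundable
in $\INT$ by Proposition~\ref{p:main}. If $H$ has a finite classical model, add
a disjoint copy of it, as the extent of~$d$, to both worlds of both models
$K_N$ above. Then $\neg\neg H'$ is true in them, and the proof of
Proposition~\ref{p:ess} applies with~$G$ in place of~(\ref{e:ess}).
\qed
\end{proof}

In contrast with DN, the other half of DE is sufficient.

\begin{prop}\label{p:wd}
Every safe sentence is strongly equivalent to a sentence that is groundable in
$\INT+\WD$.
\end{prop}

\begin{proof}
For any formula~$G$, let $G^\tau$ be the result of simultaneously replacing
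each equality $t_1=t_2$ by $\neg\neg(t_1=t_2)$ and each atom
$p(t_1,\dots,t_k)$ by
$$\exists y_1\cdots y_k\Bigl(p(y_1,\dots,y_k)\land
\bigwedge_i\neg\neg(y_i=t_i)\Bigr),$$
where the $y_i$ are new variables. In $\INT+\DE$ the formulas $G$ and $G^\tau$
are equivalent. This substitution turns the equality axioms into theorems of
$\INT$, it turns DE into a formula equivalent to WD, and it turns $\spp_\bc$
into an intuitionistic consequence of $\spp_\bc$.

Let $F$ be safe and $\bc$ admissible. Applying the substitution to the
derivation given by Proposition~2 of~\cite{llp}, we see that
$(\gr_\bc[F])^\tau\lrar F^\tau$ is derivable from $\spp_\bc$ in $\INT+\WD$. The
left-hand side is range-restricted, and its grounding over~$\bc$ is
$\gr_\bc[F^\tau]$. By Proposition~\ref{p:easy}, it follows that $F^\tau$ is
groundable in $\INT+\WD$.
\qed
\end{proof}

The rewriting cannot be omitted here: grounding~(\ref{e:ess}) as it stands
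requires all of DE. To see why, take $\bc=\{a\}$ and substitute $x=a$ for
$p(x)$ and $b=a\lor b\neq a$ for~$q$. Both $\spp_\bc$ and the grounding
of~(\ref{e:ess}) become provable in $\INT$, and the instance $x=b$
of~(\ref{e:ess}) becomes equivalent to $b=a\lor b\neq a$.

Finally, we should explain why, unlike~\cite{llp}, we have not limited
attention to prenex sentences.

\begin{prop}\label{p:prenex}
The safe sentence
\begin{equation}\label{e:pre}
\exists x(\neg p(x)\rar q)
\end{equation}
is strongly equivalent to the range-restricted sentence
$\neg\exists x\,p(x)\rar q$, but not to any prenex sentence that is groundable
in $\INT+\DN$.
\end{prop}

\begin{proof}
Sentence~(\ref{e:pre}) is one of the examples of safe sentences in~\cite{llp},
and it is the prenex form of $\neg\exists x\,p(x)\rar q$. Suppose that it is
strongly equivalent to a prenex sentence~$G$ that is groundable in $\INT+\DN$.
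Take $n\geq2$ greater than the number of variables in~$G$.

Let $K$ consist of a root and maximal worlds $u_1,\dots,u_n$, with the universe
$\{e,0,1,\dots,n\}$. All object constants denote~$e$. At the root, equality is
the identity and all predicates are false. At~$u_i$, the only differences are
that $0$ and~$i$ are equal and satisfy~$p$. Since $n\geq2$, DN is true in~$K$.
Both $C=\{e,0\}$ and $C'=\{e,1,\dots,n\}$ cover~$K$. The model $K|C$ has a
projection onto an HT-model in which~(\ref{e:pre}) is true. By
Lemma~\ref{l:cover}, $G$ is true at the root of~$K$, and hence at the root of
$K|C'$.

Add to $K|C'$ one more maximal world above the root, where equality is the
identity and all predicates are false. Any assignment to the variables of~$G$
omits some $i\in\{1,\dots,n\}$. Under that assignment, the new world satisfies
the same atomic parts of~$G$ as~$u_i$, so that its addition does not affect the
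truth of the matrix at the root. Thus $G$ remains true at the root, and so it
is true at the new world. But that world is a classical interpretation in
which~(\ref{e:pre}) is false.
\qed
\end{proof}

\section{Relation to Earlier Work}

The closest predecessors of this paper are Proposition~2 of~\cite{llp} and the
counterexample that follows it. Other sufficient conditions for grounding are
given by Cabalar, Pearce and Valverde~\cite{cpv} and, in the presence of
function symbols, by Bartholomew and Lee~\cite{bl}. In the logics used in these
two papers, equality is decidable.

Proposition~\ref{p:main} is analogous to the theorem that every domain
independent query has a range-restricted equivalent~\cite[Chapter~5]{ahv}, and
Corollary~\ref{c:und} is analogous to the undecidability of domain
independence~\cite{dip}. Results of the first kind are known also for
disjunctive databases~\cite{st} and for databases over semirings~\cite{bkn}. In
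those settings the active domain is a single set, to which quantifiers can be
restricted. In ours it changes from world to world, and it can be covered in
many unrelated ways. Olkhovikov~\cite{olk} proves a preservation theorem for
intuitionistic predicate logic without equality; it concerns a different
question, namely which classical descriptions of Kripke models are translations
of intuitionistic formulas.

Several devices used in our proofs are borrowed. The operator~$\Delta$ is due
to Kuznetsov and Muravitsky; see~\cite{mur}. Splitting an implication into a
condition on the present world and a condition on strictly later worlds, as
in~(\ref{e:imp}), is used in the proof theory of this operator by Clouston and
Gor\'e~\cite{cg}. Using a formula~$W$ in the role of~$\bot$, as in (C2)--(C4),
is familiar from Friedman's translation~\cite{fri}. Replacing worlds by chains
and replacing equality by its double negation are standard constructions.

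\section{Conclusion}

Decidable equality is easy to overlook in the theory of stable models, where it
is built into the semantics. We have seen that it marks the boundary between
traditional safety and its generalization. For sentences without function
symbols, and up to equivalence under the small predicate property, grounding
can be justified without it exactly when the variables can be restricted by
positive atoms. Some safe sentences lie beyond this boundary, and for them the
weak law of the excluded middle for equality is sufficient after rewriting.

Our translation can produce very long formulas, and we do not know whether this
is unavoidable. It would also be interesting to know whether the problem in
Corollary~\ref{c:und} becomes decidable for universal sentences.

\begin{thebibliography}{99}

\bibitem{ahv} S.~Abiteboul, R.~Hull, and V.~Vianu.
\emph{Foundations of Databases}. Addison-Wesley, 1995.

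\bibitem{bkn} G.~Badia, P.~G. Kolaitis, and C.~Noguera.
Codd's theorem for databases over semirings. arXiv:2501.16543, 2025.

\bibitem{bl} M.~Bartholomew and J.~Lee.
A decidable class of groundable formulas in the general theory of stable
models. In \emph{Proceedings of KR}, 2010.

\bibitem{cpv} P.~Cabalar, D.~Pearce, and A.~Valverde.
A revised concept of safety for general answer set programs.
In \emph{Proceedings of LPNMR}, 2009.

\bibitem{cz} A.~Chagrov and M.~Zakharyaschev.
\emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{cg} R.~Clouston and R.~Gor\'e.
Sequent calculus in the topos of trees.
In \emph{Proceedings of FoSSaCS}, 2015. arXiv:1501.03293.

\bibitem{dip} R.~A. Di~Paola.
The recursive unsolvability of the decision problem for the class of definite
formulas. \emph{Journal of the ACM}, 16(2):324--327, 1969.

\bibitem{fri} H.~Friedman.
Classically and intuitionistically provably recursive functions.
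In \emph{Higher Set Theory}. Springer, 1978.

\bibitem{llp} J.~Lee, V.~Lifschitz, and R.~Palla.
Safe formulas in the general theory of stable models. arXiv:2307.09166, 2023.
Preliminary report in \emph{Proceedings of ICLP}, 2008.

\bibitem{lm} J.~Lee and Y.~Meng.
First-order stable model semantics and first-order loop formulas.
\emph{Journal of Artificial Intelligence Research}, 42, 2011.

\bibitem{lpv} V.~Lifschitz, D.~Pearce, and A.~Valverde.
A characterization of strong equivalence for logic programs with variables.
In \emph{Proceedings of LPNMR}, 2007.

\bibitem{mur} A.~Muravitsky.
On the equipollence of the calculi Int and KM. arXiv:1702.00054, 2017.

\bibitem{olk} G.~K. Olkhovikov.
Model-theoretic characterization of predicate intuitionistic formulas.
arXiv:1202.1195, 2012.

\bibitem{st} E.~A. Sonenberg and R.~W. Topor.
On domain independent disjunctive databases.
In \emph{Proceedings of ICDT}, 1988.

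\bibitem{ts} R.~W. Topor and E.~A. Sonenberg.
On domain independent databases. In J.~Minker, editor,
\emph{Foundations of Deductive Databases and Logic Programming}.
Morgan Kaufmann, 1988.

\bibitem{tra} B.~A. Trakhtenbrot.
The impossibility of an algorithm for the decision problem on finite classes.
\emph{Doklady Akademii Nauk SSSR}, 70:569--572, 1950.

\end{thebibliography}
\end{document}
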